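# Online Federated Learning of Non-Convex Models with a Training Oracle: Sub-Polynomial Regret for Analytic Models and the Optimal Exponent at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in online federated learning predict on non-stationary streams, often with neural networks. For general non-convex models, existing algorithms that call an offline training oracle have regret of order $\sqrt T$ against the best parameter in hindsight. This paper shows that a mixture of trained models does much better, at a rate set by the smoothness of the model in its parameters. The setting has a bounded scalar-valued model with $d$ parameters, a loss that is Lipschitz and strongly convex in the prediction, and arbitrary streams fixed in advance. The learner can evaluate derivatives of the model and call an exact least-squares oracle that accepts a linear perturbation. If the model has $k$ bounded derivatives, an algorithm that is polynomial-time for fixed $k$ attains global and personalized regret $\tilde{\mathcal O}(d^{2k+6}T^{1/(k+1)})$. An oracle lower bound for the squared loss shows that the exponent $1/(k+1)$ is optimal for every $k$. For uniformly analytic models, such as bounded-weight tanh networks, the dependence on $T$ falls to $\exp(\mathcal O(\sqrt{\ln T\ln(d+1)}))$ in polynomial time. If only queries are counted and the loss is the squared loss, it falls to $\ln T$.

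## 1 Introduction

In federated learning, a server coordinates the training of a model on data held by many clients. When the data arrive as streams, each client must predict before it sees the label. The streams may drift over time and differ across clients. Performance is then measured by *regret*, the excess cumulative loss over the best model in hindsight. That benchmark can be one model for all clients or one model for each client.

Ghari and Shen [1] showed that an ensemble of a local and a federated model has $\mathcal O(\sqrt T)$ regret against both benchmarks when the loss is convex in the parameter. They noted that such guarantees may be out of reach for neural networks. For that case they proposed mixing the predictions of stored models, and took as benchmark only the models that their own algorithm produces. This leaves open what a mixture of non-convex models can achieve against the *best parameter*.

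Competing with the best parameter is at least as hard as offline training, so it is standard to assume a training oracle. With an oracle that accepts a linear perturbation of the objective, regret $\mathcal O(\sqrt T)$ is attainable [2, 3], and a learner that commits to one model per step cannot do better. At the other extreme, a mixture of exponentially many models has logarithmic regret under the usual regression losses [4].

The present paper determines where oracle-efficient mixtures lie between these extremes. It proposes the Mixture of Tilted models (MOT) algorithm and its federated version, Fed-MOT. The algorithm finds the few small cells of parameter space that contain competitive models. Within each cell, it separates the model into a Taylor polynomial and a small remainder.

Two obstacles arise. The oracle cannot be restricted to a cell, and it cannot subtract a polynomial of degree above one. MOT overcomes the first with a concave prior, and the second by expressing the polynomial through earlier samples. An induction over time scales shows that the two devices are compatible.

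Under assumptions A1–A3 of Section 3, the contributions are as follows.

- For models with $k$ bounded derivatives, Fed-MOT attains global and personalized regret $T^{1/(k+1)}$, up to logarithms and a factor $d^{\mathcal O(k)}$ (Theorems 1 and 2).
- For uniformly analytic models, the regret grows more slowly than every power of $T$, with polynomial running time given the oracle (Corollary 1).
- For every $k$, no learner with polynomially many queries improves the exponent $1/(k+1)$, even for the squared loss in polylogarithmic dimension (Theorem 3).
- For uniformly analytic models and the squared loss, polynomially many queries give logarithmic regret if other computation is unrestricted (Theorem 4).

## 2 Related Works

**Online and Personalized Federated Learning.** Regret bounds for convex losses appear in [5]. The benefits and limits of collaboration are studied in [6, 7]. The protocol used here, the two benchmarks, and the final ensemble of a local and a federated predictor come from [1].

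**Non-Convex Online Learning.** Without an oracle, guarantees concern stationarity [8] or nearly convex networks [9]. An unperturbed optimization oracle does not suffice for efficient online learning [10]. The closest works are by Agarwal, Gonen and Hazan [2], who obtained $\mathcal O(T^{2/3})$ regret with a linearly perturbed oracle, and by Suggala and Netrapalli [3], who obtained $\mathcal O(\sqrt T)$. Both treat arbitrary Lipschitz losses. The present paper additionally uses curvature of the loss in the prediction, modified labels in oracle calls, and derivatives of the model.

Charikar, Pabbaraju and Tewari [11] interpolate between $\sqrt T$ and $\ln T$ using curvature in the *parameter*, which is not assumed here. Oracle-efficient smoothed online learning [12] restricts the distribution of the inputs, which are arbitrary here.

**Origins of the Techniques.** The ensemble rule is a form of defensive forecasting [13]. Lemma 4 is a variant of the stability analysis of perturbed leaders [14, 3], and the log-determinant bound is standard [15]. Algorithm 1 is a branch-and-bound method in the style of [16], and its analysis is related to isolation by random linear objectives [17]. Dyadic intervals are common in adaptive regret [18]. The lower bound combines the hiding of good experts, as in [10], with nested convex layers, as in [19].

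## 3 Preliminaries

This section states the problem and the assumptions, and explains why a mixture is needed.

### 3.1 Online Prediction and Federated Learning

There are $N$ clients and a model $f(x;\theta)\in[-1,1]$ with parameter $\theta\in\Theta=[0,1]^d$. At step $t\in[T]$, each client $i$ receives $x_{i,t}$, predicts $\hat y_{i,t}\in[-1,1]$, and then observes $y_{i,t}$. The streams are arbitrary but fixed in advance, and $T\ge4$ is known. The global and personalized regrets are

$$\mathrm{Reg}_T=\frac1N\sum_{t,i}\mathcal L(\hat y_{i,t},y_{i,t})-\min_{\theta\in\Theta}\frac1N\sum_{t,i}\mathcal L(f(x_{i,t};\theta),y_{i,t}),$$

$$\mathrm{Reg}_{i,T}=\sum_{t}\mathcal L(\hat y_{i,t},y_{i,t})-\min_{\theta\in\Theta}\sum_{t}\mathcal L(f(x_{i,t};\theta),y_{i,t}).$$

Throughout, $\|\cdot\|$ is the Euclidean norm and real arithmetic has unit cost. The analysis uses the following assumptions.

**A1.** For every $y$, the loss $\mathcal L(\cdot,y)$ is differentiable, $G$-Lipschitz and $\mu$-strongly convex on $[-1,1]$. This implies $\mu\le G$.

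**A2($k$).** For every $x$, the map $f(x;\cdot)$ is $k$ times continuously differentiable. For a known $\beta\ge1$ and all multi-indices $a$ with $1\le|a|\le k$, it satisfies $|\partial^af(x;\theta)|\le a!\,\beta^{|a|}$.

**A3.** An *oracle call* specifies inputs $x_1,\dots,x_m$ already received, real targets $\tilde y_1,\dots,\tilde y_m$, and a vector $q\in\mathbb R^d$. It returns a minimizer over $\Theta$ of

$$\sum_{u=1}^m\big(f(x_u;\theta)-\tilde y_u\big)^2+\langle q,\theta\rangle ,$$

with ties broken arbitrarily. A *model query* returns the value or one partial derivative of $f(x;\cdot)$ at a chosen $\theta$, for an input $x$ already received.

A1 covers the squared loss with bounded labels and the logistic loss on bounded scores. A model is called *uniformly analytic* if A2($k$) holds for every $k$ with the same $\beta$.

For example, take a tanh network with $h$ layers, fan-in at most $m$, inputs in $[-1,1]$, and weights $2\theta-\mathbf 1$. On the strip $|\mathrm{Im}\,z|\le\pi/4$ one has $|\tanh z|\le1$ and $|\tanh' z|\le2$. By induction over layers, complex changes of size $1/\beta$ in the parameters change each pre-activation by at most $2(3m)^h/\beta$, as long as this is below $\pi/4$. Cauchy's estimates then show that the network is uniformly analytic with $\beta=3(3m)^h$.

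### 3.2 Learning with a Single Model

Smoothness does not help a learner that commits to one parameter before seeing the input. Take two equally likely inputs with outputs $\cos2\pi\theta$ and $\sin2\pi\theta$, independent uniform labels in $\{\pm1\}$, and the squared loss. Every parameter has expected loss $3/2$ per step. In hindsight, the better of $\theta=0$ and $\theta=1/2$ has expected total loss $3T/2-\Omega(\sqrt T)$.

In contrast, exponential weights over a fine grid of $\Theta$ has regret $\mathcal O((G^2/\mu)\,d\ln(Td\beta))$ [4]. However, it evaluates exponentially many models. The next section constructs a mixture of polynomial size.

## 4 Personalized Federated Learning Methods

Sections 4.1–4.3 develop MOT for a single stream $(x_t,y_t)$, writing $f_t(\theta)=f(x_t;\theta)$. Section 4.4 turns it into a personalized federated algorithm.

Let $n=2^J$ be the largest power of two not exceeding $T^{k/(k+1)}$. Let $\rho$ be the largest power of two not exceeding $n^{-1/(2k)}/(2d\beta)$. These are the epoch length and the cell width. The other parameters are

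$$\begin{aligned}
&\varepsilon=\tfrac1{2J},\qquad \lambda_j=(1-\varepsilon)^{j-J}\in[1,2]\quad(0\le j\le J),\\
&D=\tbinom{d+k-1}{k-1},\qquad H=D\ln(1+4T),\qquad W=10k^2DH,\\
&P=60\,Td\log_2(2/\rho),\qquad K=\big\lceil T\log_2(2T+1)+\log_2\!\big(T(1+4TP)\big)\big\rceil,\\
&M=4TPK(K+1),\qquad L=\ln(eMT),\qquad R=10^4\,(L^2H/\varepsilon+dW),\\
&\gamma=R/\varepsilon,\qquad Z=2\sqrt{H\gamma}+2\sqrt W,\qquad \Lambda=2\gamma/\rho^2,\qquad \Lambda'=40d^4\Lambda .
\end{aligned}\tag{1}$$

### 4.1 Ensemble Learning

After predicting $\hat y_t$, define

$$\xi_t=-\mathcal L'(\hat y_t,y_t)/G,\qquad \Delta_t(\theta)=\frac\mu G\big(f_t(\theta)-\hat y_t\big).$$

If $|\hat y_t|=1$ and $\xi_t\hat y_t>0$, reset $\xi_t$ to zero; this can only increase $\xi_t\Delta_t(\theta)$. Then $|\xi_t|\le1$ and $|\Delta_t|\le2$. Strong convexity gives

$$\mathcal L(\hat y_t,y_t)-\mathcal L(f_t(\theta),y_t)\le\frac{G^2}{2\mu}\big(2\xi_t\Delta_t(\theta)-\Delta_t(\theta)^2\big).\tag{2}$$

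Models enter the ensemble through *bets* on the sign of $\xi_t$. A bet is a sequence of 1-Lipschitz functions $b_t:[-1,1]\to[-\frac12,\frac12]$ of the candidate prediction. Each $b_t$ is computed from the past and $x_t$, and is zero while the bet is inactive. There will be at most $M$ bets.

At step $t$, each pair of an active bet $b$ and a start time $s\le t$ has weight $\prod_{u=s}^{t-1}(1+\xi_ub_u(\hat y_u))$. Let $\bar b_t$ be the weighted average of the functions $b_t$, or zero if no bet is active. With $\mathcal Y=\{-1,-1+\frac1T,\dots,1\}$, the ensemble predicts

$$\hat y_t=\begin{cases}1&\text{if }\bar b_t(1)\ge0,\\ -1&\text{otherwise, if }\bar b_t(-1)\le0,\\ \text{a point }v\in\mathcal Y\text{ with }|\bar b_t(v)|\le1/T&\text{otherwise.}\end{cases}\tag{3}$$

The point $v$ exists because $\bar b_t$ is 1-Lipschitz and changes sign.

### 4.2 Model Selection

A level-$j$ *interval* is a set $\{(r-1)2^j+1,\dots,r2^j\}\cap[T]$ with $0\le j\le J$. There are at most $4T$ nonempty intervals. Those of level $J$ are called *epochs*. For an interval $I$, put

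$$X_{I,t}(\theta)=2\sum_{u\in I,\,u\le t}\xi_u\Delta_u(\theta),\qquad Q_{I,t}(\theta)=\sum_{u\in I,\,u\le t}\Delta_u(\theta)^2 ,$$

and omit $t$ for sums over all of $I$.

Each interval has an objective $F_I$ that summarizes the samples before it. The first epoch has $F_I=0$, and the epoch after an epoch $I$ has objective $F_I+Q_I-X_I$. If a level-$j$ interval $I$ has halves $I_1$ and $I_2$, then

$$F_{I_1}=F_I,\qquad F_{I_2}=F_I+Q_{I_1}-\lambda_{j-1}X_{I_1}.\tag{4}$$

Completing squares shows that $F_I$ plus any linear function can be minimized with one oracle call.

Draw a *tilt* $\sigma$ uniformly from $[0,\Lambda']^d$ and an *offset* $o$ uniformly from $[-1,0]^d$. The *cells* are the closed cubes of side $\rho$ centered on the lattice $\mathcal C=o+\rho(\mathbb Z+\frac12)^d$. Algorithm 1 lists the cells that contain near-minimizers of

$$\Phi(\theta)=F(\theta)+\langle\sigma,\theta\rangle-\Lambda\|\theta\|^2 .\tag{5}$$

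The tilt keeps the list short. The concave term makes $\Phi(\theta)+\Lambda\|\theta-c\|^2$ equal to $F(\theta)$ plus an affine function. The oracle can therefore minimize $\Phi$ with a quadratic pull toward any chosen center $c$.

> **Algorithm 1: Model selection**
>
> **Input:** objective $F$, tilt $\sigma$, offset $o$.
>
> Start with the single box $o+[0,2]^d$. Repeat for $d\log_2(2/\rho)$ stages:
>
> 1. Halve each box along the next coordinate in cyclic order, and discard boxes that miss $\Theta$. Let $w$ be the shortest side length.
> 2. For each box $U$ with center $c$, approximate from below, within $\Lambda d\rho^2$, the value
> $$v(U)=\Lambda\|c\|^2+\max_{\|q\|_\infty\le\Lambda'}\Big\{\min_{\theta'\in\Theta}\big[F(\theta')+\langle q,\theta'\rangle\big]+\min_{\theta\in U\cap\Theta}\langle\sigma-2\Lambda c-q,\theta\rangle\Big\}.$$
> 3. Keep the boxes whose computed value is within $3\Lambda dw^2$ of the smallest.
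>
> **Output:** the remaining cells.

The maximization in step 2 is concave. One oracle call gives its value and a supergradient $\theta'-\theta$ of norm at most $\sqrt d$. Projected supergradient ascent thus reaches the required accuracy in $\mathcal O(d^8\rho^{-4})$ calls.

### 4.3 Model Fine-Tuning

Fix an interval $I$ of level $j\ge1$ and a listed cell with center $c$. Sums over $u$ below range over $I$. Let $\bar c$ be the projection of $c$ onto $\Theta$. The Taylor features of sample $t$ are

$$\varphi_t=\big(\rho^{|a|}\,\partial^af_t(\bar c)/a!\big)_{|a|\le k-1}\in\mathbb R^D .$$

Let $A_t=\mathrm{Id}+\sum_{u\le t}\varphi_u\varphi_u^\top$. Define $\psi_t\in\mathbb R^I$ by $\psi_{t,u}=\varphi_u^\top A_t^{-1}\varphi_t$ for $u\le t$, and zero otherwise. Put

$$z_t(\theta)=\Delta_t(\theta)-\sum_{u\le t}\psi_{t,u}\Delta_u(\theta),\qquad S_t=\sum_{u\le t}\xi_u\psi_u .$$

The subtraction cancels most of the Taylor polynomial, so $z_t$ varies little near $c$. Yet $z_t$ is still an affine function of the model's outputs on observed inputs, which is the form the oracle accepts.

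For a noise vector $\tau\in[-1/\rho,1/\rho]^d$, define

$$V_t(\theta)=2\lambda_j\sum_{u\le t}\xi_uz_u(\theta)-Q_{I,t}(\theta)-F_I(\theta)-\langle\sigma-2\Lambda c-\tau,\theta\rangle .\tag{6}$$

The fine-tuned model $\theta_t$ is a maximizer of $V_{t-1}$ over $\Theta$, found with one oracle call. During $I$, the cell contributes the bets

$$b_t=\frac{\langle S_{t-1},\psi_t\rangle}{2\sqrt{H\,(\|S_{t-1}\|^2+H)}}\qquad\text{and}\qquad b_t=\mathrm{clip}_{[-1/2,1/2]}\Big(\frac{z_t(\theta_t)}{2Z}\Big).\tag{7}$$

The first does not depend on the candidate prediction. The second depends on it through $\Delta_t$.

> **Algorithm 2: MOT**
>
> Independently draw $K$ pairs $(\sigma,o)$, and $K$ vectors $\tau$ uniformly from $[-1/\rho,1/\rho]^d$. For $t=1,\dots,T$:
>
> 1. For each interval $I$ of level at least one that starts at $t$, and each surviving pair $(\sigma,o)$, run Algorithm 1 on $F_I$. If a stage keeps more than $P$ boxes, stop and discard that pair permanently.
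> 2. For each current interval, surviving pair, listed cell and vector $\tau$, compute $\theta_t$.
> 3. Receive $x_t$, form the bets (7), and predict by (3).
> 4. Observe $y_t$ and update the weights.

**Efficiency of MOT.** Each listed cell contributes $K+1$ bets, so there are at most $M$ in total. The number of oracle calls is polynomial in $T,d,\beta$. The numbers of model queries and arithmetic operations are polynomial in $T,d,\beta,D$. The degrees of these polynomials do not depend on $k$.

**Theorem 1.** *Under A1, A2($k$) and A3, the expected regret of MOT on any fixed stream is at most*

$$\mathcal R_k(T)=C\,\frac{G^2}{\mu}\,k^2D^2d^8\beta^2\,\ln^5(Td\beta)\;T^{1/(k+1)},$$

*where $C$ is an absolute constant.*

The proof is given in Appendix A. Since $D\le(d+1)^{k-1}$, the bound is $\tilde{\mathcal O}(d^{2k+6}T^{1/(k+1)})$ for fixed $k,\beta,G,\mu$. For a uniformly analytic model, $k$ can grow with $T$.

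**Corollary 1.** *Under A1 and A3, for a uniformly analytic model, MOT with $k=\lceil\sqrt{\ln T/\ln(d+1)}\,\rceil$ runs in time polynomial in $T,d,\beta$. Its expected regret is*

$$\mathcal O\Big(\frac{G^2}{\mu}\,d^8\beta^2\ln^6(Td\beta)\,\exp\big(3\sqrt{\ln T\,\ln(d+1)}\big)\Big).$$

*For fixed $d,\beta,G,\mu$, the choice $k=\lceil\ln T\rceil$ gives expected regret $\mathcal O((\ln T)^{2d+7})$.*

*Proof.* With the first choice, both $D$ and $T^{1/(k+1)}$ are at most $\exp\sqrt{\ln T\ln(d+1)}\le T+d+1$, and $k^2=\mathcal O(\ln T)$. With the second, $D\le k^d$ and $T^{1/(k+1)}\le e$. ∎

### 4.4 Combining Federated and Local Models

In Fed-MOT, each client runs a local instance of MOT on its own stream, and the server maintains a federated instance. At step $t$, every client computes the prediction that the federated instance would make on its input. The server then draws a uniformly random client $i_t$, and the federated instance is updated on that client's sample.

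Each client outputs a weighted average of its local and federated predictions. The weight of each predictor is proportional to $\exp(-(\mu/G^2)\,\ell)$, where $\ell$ is its cumulative loss on that client.

**Theorem 2.** *Under A1, A2($k$) and A3, Fed-MOT satisfies*

$$\mathbb E[\mathrm{Reg}_T]\le\mathcal R_k(T)+\frac{G^2\ln2}{\mu},\qquad \mathbb E[\mathrm{Reg}_{i,T}]\le\mathcal R_k(T)+\frac{G^2\ln2}{\mu}\quad\text{for every }i.$$

*Suppose instead that clients are served in a fixed order within each step, and the federated instance is updated after each one. Then the global bound holds with $\mathcal R_k(NT)/N$ in place of $\mathcal R_k(T)$.*

The proof is given in Appendix B. For the federated instance, the oracle stands for offline training on samples held by different clients. The analysis does not limit communication and makes no privacy claim.

## 5 Limits of the Training Oracle

The next theorem shows that the exponent in Theorem 1 cannot be improved for any $k$.

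**Theorem 3.** *For every $k\ge1$ there are $c_k,T_k>0$ such that the following holds for $T\ge T_k$ and $d\ge12\log_2T$. Consider any randomized learner that accesses the model only through at most $2^{d/4}$ oracle calls and model queries. Then there exist a model satisfying A2($k$) with $\beta=1$, an oracle satisfying A3, and a fixed stream with labels in $\{\pm1\}$, on which its expected regret under the squared loss is at least $c_kT^{1/(k+1)}$.*

The proof is given in Appendix C. Giving all clients the same stream transfers the bound to both regrets of Section 3.1.

At $d=\lceil\ln^2T\rceil$, the query budget exceeds every polynomial in $T$, and Theorem 1 matches the lower bound up to logarithmic factors. An unrestricted learner has polylogarithmic regret on the same instances, so the exponent reflects the limits of the oracle.

For uniformly analytic models, this obstruction disappears.

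**Theorem 4.** *Consider the squared loss with labels in $[-1,1]$ and a uniformly analytic model. Under A3, there is a learner with regret $\mathcal O(d^9\beta^2\ln(Td\beta))$ on every fixed stream. Its expected number of oracle calls and model queries is polynomial in $T,d,\beta$. Its other computation is exponential in $d$.*

The proof is given in Appendix D.

## 6 Conclusions

This paper studied mixtures of non-convex models trained with a linearly perturbed least-squares oracle, for Lipschitz losses that are strongly convex in the prediction. The optimal regret exponent is $1/(k+1)$ for models with $k$ bounded derivatives, and zero for uniformly analytic models. Both the global and the personalized benchmark can be met at these rates.

The polynomial factors are large, and MOT is not proposed as a practical method. It remains open whether uniformly analytic models admit regret polynomial in $d$, $\beta$ and $\ln T$ in polynomial time.

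## Appendix A. Proof of Theorem 1

### A.1 Four Lemmas

**Lemma 1.** *For every bet and all $s\le t$,*

$$\sum_{u=s}^t\xi_ub_u(\hat y_u)\le L+\sum_{u=s}^tb_u(\hat y_u)^2 .$$

*Proof.* Rule (3) and the resetting of $\xi_t$ give $\xi_t\bar b_t(\hat y_t)\le1/T$. Give each of the at most $MT$ pairs $(b,s)$ weight one until it starts. The total weight grows by a factor of at most $1+1/T$ per step, so no weight exceeds $eMT$. Take logarithms and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

**Lemma 2.** *Let $F$ be continuous, let $\rho\le1$ be a power of two, and let $\Lambda'=40d^4\Lambda>0$.*

*(a) Algorithm 1 outputs every cell containing a point $\theta\in\Theta$ with $\Phi(\theta)\le\min_\Theta\Phi+\Lambda d\rho^2$.*

*(b) At each stage, the kept boxes belong to a family determined by $(F,\sigma,o)$. For fixed $F$, its expected size over $(\sigma,o)$ is at most $e^2$.*

*Proof.* Define the continuous functions

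$$\hat F(\theta)=\max_{\|q\|_\infty\le\Lambda'}\min_{\theta'\in\Theta}\big[F(\theta')+\langle q,\theta'-\theta\rangle\big],\qquad \hat\Phi_\sigma(\theta)=\hat F(\theta)+\langle\sigma,\theta\rangle-\Lambda\|\theta\|^2 .$$

Taking $\theta'=\theta$ gives $\hat\Phi_\sigma\le\Phi$. Taking $q=\sigma-2\Lambda\theta$ gives $\hat\Phi_\sigma(\theta)\ge\min_{\theta'}[\Phi(\theta')+\Lambda\|\theta'-\theta\|^2]$. Hence $\hat\Phi_\sigma$ and $\Phi$ have the same minimum $m^*$ on $\Theta$.

Let $m(U)=\min_{U\cap\Theta}\hat\Phi_\sigma$. By the minimax theorem,

$$v(U)=\min_{\theta\in U\cap\Theta}\big[\hat\Phi_\sigma(\theta)+\Lambda\|\theta-c\|^2\big].$$

All sides of $U$ are at most $2w$, and $\rho\le w$. So the computed value is within $\Lambda dw^2$ of $m(U)$. By induction over stages, every box with $m(U)\le m^*+\Lambda d\rho^2$ is kept, which proves (a). In particular a box with $m(U)=m^*$ is always present, so every kept box satisfies

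$$m(U)\le m^*+5\Lambda dw^2.\tag{8}$$

It remains to count the boxes satisfying (8). Fix $o$ and $U$, and let $\mathcal S_U$ be the set of tilts for which (8) holds. Let $\theta_U(\sigma)$ minimize $\hat\Phi_\sigma$ on $U\cap\Theta$. Adding two optimality inequalities gives

$$\langle\sigma-\sigma',\theta_U(\sigma)-\theta_U(\sigma')\rangle\le0 .$$

Put $\nu=20\Lambda d^3$. The map $\sigma\mapsto\tilde\sigma=\sigma-2\nu\theta_U(\sigma)$ then does not decrease distances, so its inverse is 1-Lipschitz. The volume of $\mathcal S_U$ is therefore at most the outer volume of its image, which lies in $[-2\nu,\Lambda']^d$.

Let $\tilde\theta(\tilde\sigma)$ be a measurably chosen minimizer of $\hat\Phi_{\tilde\sigma}(\theta)+\nu\|\theta\|^2$ on $\Theta$. This function of $\tilde\sigma$ does not depend on $o$ or $U$. If $\tilde\sigma$ is the image of $\sigma\in\mathcal S_U$, the objective equals $\hat\Phi_\sigma(\theta)+\nu\|\theta-\theta_U(\sigma)\|^2$ up to a constant. Comparing $\tilde\theta$ with $\theta_U(\sigma)$ and using (8) gives

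$$\nu\|\tilde\theta-\theta_U(\sigma)\|^2\le5\Lambda dw^2 .$$

Thus $U$ meets the $\ell_\infty$ ball of radius $w/(2d)$ around $\tilde\theta(\tilde\sigma)$.

Over the random offset, a fixed ball of that radius meets at most $(1+1/d)^d$ boxes in expectation. Sum over $U$ and integrate over $\tilde\sigma$. The expected count is at most $(1+2\nu/\Lambda')^d(1+1/d)^d\le e^2$. ∎

For a cell with center $c$, let $\mathbb B=\{\theta\in\Theta:\|\theta-c\|_\infty\le\rho\}$. From here on, Lipschitz constants in $\theta$ refer to $\|\cdot\|_\infty$.

**Lemma 3.** *For every interval and every cell meeting $\Theta$:*

*(a) $\sum_t\|\psi_t\|^2\le H$, and the functions in (7) are valid bets.*

*(b) $z_t$ is $(l_t/\rho)$-Lipschitz on $\mathbb B$, where the numbers $l_t$ depend only on the inputs and $c$, and $\sum_tl_t^2\le W$.*

*(c) While the cell's bets are active, $\|S_t\|\le4L\sqrt H$.*

*Proof.* (a) By A2, $\|\varphi_t\|\le\sum_{i\ge0}(d\beta\rho)^i\le2$. Put $h_t=\varphi_t^\top A_t^{-1}\varphi_t\in[0,1]$. Then

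$$h_t=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}},$$

so $\sum_th_t\le H$. Also $\|\psi_t\|^2=\varphi_t^\top A_t^{-1}(A_t-\mathrm{Id})A_t^{-1}\varphi_t\le h_t$.

The first bet is thus at most $\sqrt{h_t/(4H)}\le1/2$ in absolute value. The slope of $z_t$ in the candidate prediction has absolute value $(\mu/G)(1-h_t)\le1$. Since $Z\ge1$, the second bet is 1-Lipschitz.

(b) Write $f_t(\theta)=\langle\varphi_t,\mathbf m(\theta)\rangle+r_t(\theta)$, where $\mathbf m_a(\theta)=((\theta-\bar c)/\rho)^a$. On $\mathbb B$, the map $\mathbf m$ is $(k\sqrt D/\rho)$-Lipschitz into Euclidean space. Taylor's theorem, applied to the directional derivatives of $f_t$, bounds the Lipschitz constant of $r_t$ on $\mathbb B$ by

$$\frac{d^k\,k!\,\beta^k\rho^{k-1}}{(k-1)!}=\frac{k(d\beta\rho)^k}{\rho}\le\frac1{\rho\sqrt n}.$$

Next, $\varphi_t-\sum_u\psi_{t,u}\varphi_u=A_t^{-1}\varphi_t$ has norm at most $\sqrt{h_t}$, and $\|\psi_t\|_1\le\sqrt{nh_t}$. One may therefore take $l_t=(k\sqrt D+1)\sqrt{h_t}+1/\sqrt n$. Then $\sum_tl_t^2\le8k^2DH+2\le W$.

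(c) Let $\omega_t=(\|S_t\|^2+H)^{1/2}$. Concavity of the square root gives

$$\omega_t\le\omega_{t-1}+\frac{\xi_t\langle S_{t-1},\psi_t\rangle}{\omega_{t-1}}+\frac{h_t}{2\sqrt H}.$$

The middle term is $2\sqrt H\,\xi_tb_t$ for the first bet, whose squares sum to at most $1/4$. Lemma 1 gives

$$\omega_t\le\sqrt H+2\sqrt H\big(L+\tfrac14\big)+\tfrac12\sqrt H\le4L\sqrt H .\qquad∎$$

**Lemma 4.** *Let $V$ be continuous on $\mathbb B$, and put $\Psi(\tau)=\max_{\theta\in\mathbb B}[V(\theta)+\langle\tau,\theta-c\rangle]$. For $l\ge0$, let*

$$\Gamma(\tau)=\sum_{i=1}^d\big[\Psi(\tau+le_i)+\Psi(\tau-le_i)-2\Psi(\tau)\big].$$

*Then $\Gamma\ge0$. If $\theta^\circ$ attains $\Psi(\tau)$ and $g$ is $l$-Lipschitz on $\mathbb B$, then*

$$\max_{\theta\in\mathbb B}\big[V(\theta)+\langle\tau,\theta-c\rangle+g(\theta)\big]\le\Psi(\tau)+g(\theta^\circ)+\Gamma(\tau).$$

*For $\tau$ uniform on $[-1/\rho,1/\rho]^d$, one has $\mathbb E\,\Gamma\le d\,l^2\rho^2$.*

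*Proof.* For each $\theta$ there are a coordinate $i$ and a sign $s$ with $g(\theta)-g(\theta^\circ)\le sl(\theta_i-\theta_i^\circ)$. So the left side exceeds $\Psi(\tau)+g(\theta^\circ)$ by at most the largest of the $2d$ numbers

$$\Psi(\tau+sle_i)-\Psi(\tau)-sl(\theta_i^\circ-c_i).$$

These numbers are nonnegative and sum to $\Gamma(\tau)$.

Along each coordinate, $\Psi$ is convex with slopes in $[-\rho,\rho]$. Its second difference with step $l$ therefore integrates over $\mathbb R$ to at most $2\rho l^2$. The density of $\tau_i$ is at most $\rho/2$, which gives the last claim. ∎

### A.2 A Good Event

The objectives depend on the predictions, and the predictions depend on the random draws. A union bound over all prediction sequences removes this dependence.

Fix a sequence in $\mathcal Y^T$. Together with the stream, it determines all $\xi_t$, $\Delta_t$ and $F_I$. Call a pair $(\sigma,o)$ *good* if, for every interval and stage, the family in Lemma 2(b) has at most $P$ members. By Markov's inequality, a pair fails to be good with probability at most $4e^2Td\log_2(2/\rho)/P\le1/2$.

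Consider the first good pair, an interval, and a cell in its final family. Let $\Gamma_t(\tau)$ be the function in Lemma 4, taking for $V$ the objective $V_{t-1}$ with zero noise and $l=4l_t/\rho$. By Lemma 3(b), $\mathbb E\sum_t\Gamma_t(\tau)\le16dW$. Each noise vector thus satisfies

$$\sum_{t\in I}\Gamma_t(\tau)\le32\,dW\tag{9}$$

with probability at least $1/2$.

Hence, except with probability $(1+4TP)2^{-K}$, a good pair exists and each of its intervals and cells has a noise vector satisfying (9). By the choice of $K$, with probability at least $1-1/T$ this holds for all $(2T+1)^T$ sequences at once. In particular it holds for the realized sequence.

Work on this event and fix the first good pair. Algorithm 2 never discards it. The rest of the argument is deterministic.

### A.3 Induction over Time Scales

Define

$$p(\theta)=\langle\sigma,\theta\rangle-\Lambda\|\theta\|^2+\Lambda\,\mathrm{dist}(\theta,\mathcal C)^2,\qquad B_I=F_I+p-\min_\Theta(F_I+p)\ge0 .$$

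**Claim.** *For every level-$j$ interval $I$, every $t\in I$ and every $\theta\in\Theta$,*

$$\lambda_jX_{I,t}(\theta)\le B_I(\theta)+Q_{I,t}(\theta)+R.\tag{10}$$

For $j=0$ the left side is at most $8$, so the claim holds. Let $j\ge1$, and assume (10) for the halves $I_1,I_2$ of $I$. Write $E_t=B_I+Q_{I,t}\ge0$.

**Step 1: the halves give a bound with $2R$.** By (4) and the claim for $I_1$,

$$\min(F_{I_2}+p)\ge\min(F_I+p)-R .$$

Hence $B_{I_2}\le B_I+Q_{I_1}-\lambda_{j-1}X_{I_1}+R$. The claims for the two halves now give $\lambda_{j-1}X_{I,t}\le E_t+2R$ for all $t\in I$. Since $\lambda_j=(1-\varepsilon)\lambda_{j-1}$,

$$\lambda_jX_{I,t}(\theta)\le(1-\varepsilon)E_t(\theta)+2R\qquad\text{for all }t\in I,\ \theta\in\Theta.\tag{11}$$

**Step 2: a violation occurs in a listed cell.** Suppose (10) fails at $(t^*,\theta^*)$. Then (11) implies $E_{t^*}(\theta^*)<R/\varepsilon=\gamma$. In particular $B_I(\theta^*)<\Lambda\rho^2/2$.

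Since $0\le\mathrm{dist}(\cdot,\mathcal C)^2\le d\rho^2/4$, the function (5) with $F=F_I$ satisfies $\Phi(\theta^*)\le\min\Phi+\Lambda d\rho^2$. By Lemma 2(a), a cell containing $\theta^*$ is listed. Fix its center $c$ and a noise vector $\tau$ satisfying (9).

**Step 3: the objective is negative away from that cell.** Put

$$\pi(\theta)=\Lambda\big(\|\theta-c\|^2-\mathrm{dist}(\theta,\mathcal C)^2\big)-\langle\tau,\theta-c\rangle .$$

After adding a constant that does not depend on $t$ or $\theta$, the objective (6) becomes

$$V_t(\theta)=\lambda_jX_{I,t}(\theta)-2\lambda_j\sum_{u\le t}S_{t,u}\Delta_u(\theta)-E_t(\theta)-\pi(\theta).\tag{12}$$

By Lemma 3(c) and Cauchy–Schwarz, the second term has absolute value at most

$$16L\sqrt{HE_t(\theta)}\le\varepsilon E_t(\theta)+64L^2H/\varepsilon.\tag{13}$$

Let $\delta(\theta)=\sum_i(|\theta_i-c_i|-\rho/2)_+$. Comparing $c_i$ with the adjacent lattice coordinate gives $\|\theta-c\|^2-\mathrm{dist}(\theta,\mathcal C)^2\ge2\rho\,\delta(\theta)$. Also $\langle\tau,\theta-c\rangle\le d/2+\delta(\theta)/\rho$. Consequently:

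- everywhere, $\pi\ge-d/2$;
- outside $\mathbb B$, where $\delta>\rho/2$, one has $\pi\ge\Lambda\rho^2-d\ge4R-d$;
- on the cell, where $c$ is a nearest lattice point, $\pi\le d/2$.

Combining (11)–(13), for every $t\in I$,

$$V_t(\theta)\le2R+64L^2H/\varepsilon-4R+d<0\qquad\text{for }\theta\notin\mathbb B.\tag{14}$$

At the violating point, (12), the left side of (13), and $L^2H/\varepsilon\le10^{-4}R$ give

$$V_{t^*}(\theta^*)>R-16L\sqrt{H\gamma}-d/2\ge R/2.\tag{15}$$

**Step 4: the objective cannot grow that much.** Since $Q_{I,t^*}(\theta^*)<\gamma$, Lemma 3(a) gives

$$\Big(\sum_{t\le t^*}z_t(\theta^*)^2\Big)^{1/2}\le\sqrt\gamma+\sqrt{H\gamma}\le2\sqrt{H\gamma}.$$

By Lemma 3(b), $\max_{\mathbb B}|z_t|\le|z_t(\theta^*)|+2l_t$. Therefore

$$\sum_{t\le t^*}\max_{\mathbb B}z_t^2\le Z^2.\tag{16}$$

Let $\Psi_t=\max_{\mathbb B}V_t$. At the step just before $I$, this is at most $d/2$. Let $t_0$ be the last time before $t^*$, counting that step, with $\Psi_{t_0}\le d$. Since $V_t\le V_{t-1}+2\lambda_j\xi_tz_t$, inequality (16) gives $\Psi_{t_0+1}\le d+4Z$.

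For $t_0+2\le t\le t^*$ one has $\Psi_{t-1}>0$. By (14), the oracle's answer $\theta_t$ then lies in $\mathbb B$. Lemma 4 with $g=2\lambda_j\xi_tz_t$ gives

$$\Psi_t\le\Psi_{t-1}+2\lambda_j\xi_tz_t(\theta_t)+\Gamma_t(\tau).$$

By (16), the second bet in (7) is not clipped on these steps, and its squares sum to at most $1/4$. Lemma 1 gives $\sum_{t=t_0+2}^{t^*}\xi_tz_t(\theta_t)\le2Z(L+\frac14)$. Together with (9),

$$\Psi_{t^*}\le d+4Z+(8L+2)Z+32dW\le28L\sqrt{H\gamma}+28L\sqrt W+33dW .$$

By (1), the first term is at most $0.28R$. The other two sum to at most $14(L^2+W)+33dW\le0.005R$. Thus $\Psi_{t^*}<R/2$, which contradicts (15). The claim follows.

### A.4 Summing over Epochs

Since $\lambda_J=1$, the claim shows that each epoch lowers $\min(F_I+p)$ by at most $R$. For every $\theta$, therefore,

$$\sum_{t=1}^T\big(2\xi_t\Delta_t(\theta)-\Delta_t(\theta)^2\big)\le p(\theta)-\min_\Theta p+R\lceil T/n\rceil\le2d\Lambda'+R\lceil T/n\rceil .$$

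Here $\rho^{-2}\le16d^2\beta^2T^{1/(k+1)}$ and $\lceil T/n\rceil\le4T^{1/(k+1)}$. The right side is thus $\mathcal O(d^7\beta^2T^{1/(k+1)}R/\varepsilon)$.

By (1), $L=\mathcal O(\ln(Td\beta))$ and $R/\varepsilon=\mathcal O(dk^2D^2\ln^5(Td\beta))$, with absolute constants. Inequality (2) now gives the stated bound on the good event. The failure event adds at most $2GT/T\le2G^2/\mu$ to the expectation. ∎

## Appendix B. Proof of Theorem 2

Under A1, the function $\exp(-\eta\mathcal L(\cdot,y))$ is concave for $\eta=\mu/G^2$. For such losses, the exponentially weighted average has regret at most $\eta^{-1}\ln(1/w)$ against any predictor of normalized initial weight $w$ [4, Section 3.3]. Each client's loss thus exceeds that of either of its two predictors by at most $(G^2/\mu)\ln2$.

Theorem 1 applied to the local instance gives the personalized bound.

For the global bound, condition on $i_1,\dots,i_T$. The federated instance then sees a fixed stream, so Theorem 1 applies against the globally best parameter. That parameter and the federated predictions of all clients at step $t$ do not depend on $i_t$. Taking expectations therefore turns each loss on the sampled client into the average loss over clients.

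Under sequential service, apply Theorem 1 to the stream of all $NT$ samples and divide by $N$. ∎

## Appendix C. Proof of Theorem 3

The instance consists of nested layers of small bumps. Each layer hides all later layers from the oracle. Translate $\Theta$ so that its center is the origin. Let $m\ge2$ be an integer chosen below, and put $\eta=1/(2\sqrt m)$.

**Candidate points.** Let $Y$ be a maximal $\eta$-separated subset of the unit sphere. For each $y\in Y$, choose unit vectors $v_{y,1},\dots,v_{y,A}$ orthogonal to $y$, at pairwise distance at least $1/2$, where $A\ge2^{(d-1)/2}$. These exist by the Gilbert–Varshamov bound for binary codes of length $d-1$ and relative distance $1/10$.

The points $y+\frac\eta4v_{y,a}$ all have norm $\omega=(1+\eta^2/16)^{1/2}$, and they are $\eta/8$-separated.

Choose $2m$ disjoint subsets of $[A]$, each of size $A'=\lfloor A/(2m)\rfloor$, indexed by $(j,s)\in[m]\times\{\pm1\}$. Put $r_j=\frac14(1-\eta^2)^j\in[\frac3{16},\frac14]$. For $a$ in subset $(j,s)$, let

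$$\mathcal P(a)=\big\{r_j\big(y+\tfrac\eta4v_{y,a}\big):y\in Y\big\}.$$

Distinct candidate points are at distance at least $3\eta/128$. The closed balls of radius $\varrho=\eta/100$ around them are therefore disjoint, and they lie in the interior of $\Theta$.

The directions of the points of $\mathcal P(a)$ form a $\frac54\eta$-net of the sphere. In every unit direction, the support function of $\mathcal P(a)$ is thus at least $r_j\omega(1-\frac{25}{32}\eta^2)>r_{j+1}\omega$. Hence

$$\operatorname{conv}\mathcal P(a)\text{ contains every candidate point of every layer after }j.\tag{17}$$

**The model.** Independently choose $a_{j,s}$ uniformly from subset $(j,s)$, and uniform signs $\zeta_1,\dots,\zeta_{m-1}$. Layer $j$ consists of the two sets $\mathcal P_{j,s}=\mathcal P(a_{j,s})$.

Let $\chi(u)=\chi_0(\|u\|^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, with $\chi_0(0)=1$, and vanishing on $[1,\infty)$. The partial derivatives of $\chi$ up to order $k$ are bounded by a constant $C_k\ge1$ that does not depend on $d$. Put $\alpha=\varrho^k/C_k$. For $j<m$, define

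$$f(x_j;\theta)=\alpha\sum_{s=\pm1}\Bigg[s\sum_{p\in\mathcal P_{j,s}}\chi\Big(\frac{\theta-p}\varrho\Big)+\zeta_j\sum_{i>j}\sum_{p\in\mathcal P_{i,s}}\chi\Big(\frac{\theta-p}\varrho\Big)\Bigg].$$

The supports are disjoint, so A2($k$) holds with $\beta=1$. Any point $\theta^*$ of layer $m$ has $f(x_j;\theta^*)=\alpha\zeta_j$ for all $j<m$.

**The stream.** Phase $j=1,\dots,m-1$ presents $x_j$ for $n_0=\lfloor1/(8\alpha^2)\rfloor$ steps, with independent labels in $\{\pm1\}$ of mean $\alpha\zeta_j$. The total length is at most $C_k'm^{k+1}$ for a constant $C_k'\ge1$. Take $m=\lfloor(T/C_k')^{1/(k+1)}\rfloor$, and extend the last phase to fill the horizon.

The expected regret against $\theta^*$ equals $\sum_t\mathbb E(\hat y_t-\alpha\zeta_{j(t)})^2$, where $j(t)$ is the phase of step $t$.

**The oracle.** Let $f^{(j)}$ be the model on $x_1,\dots,x_j$ with the layers after $j$ deleted. It does not depend on those layers or on $\zeta_j,\dots,\zeta_{m-1}$. Let $\mathcal U_j$ consist of the vertices of $\Theta$ and the closed balls of layers $1,\dots,j$. On $\mathcal U_j$, the models $f$ and $f^{(j)}$ agree on these inputs.

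On a call whose latest input is $x_j$, the oracle minimizes over $\mathcal U_j$ using $f^{(j)}$, with a fixed tie-breaking rule. A call with no inputs is answered by a vertex. To see that the answer is an exact minimizer for $f$ over $\Theta$, take $\theta\notin\mathcal U_j$.

- Suppose $\theta$ lies in no selected ball. Its outputs are zero, as at the vertices of $\Theta$. Some vertex has a linear term that is no larger.
- Suppose $\theta=p+u$, with $p$ in a later layer and $\|u\|\le\varrho$. Its outputs on $x_1,\dots,x_j$ equal those of $p'+u$ for every $p'\in\mathcal P_{j,\zeta_j}$. By (17), $\theta$ is a convex combination of these points. One of them has a linear term that is no larger.

**The regret.** Consider an idealized game in which model queries during phase $j$ are also answered using $f^{(j)}$. During that phase, the learner's view depends on $\zeta_j$ only through the labels.

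For the first $n_0$ labels of the phase, the two possible laws have Kullback–Leibler divergence at most $4\alpha^2n_0\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(v-\alpha)^2+(v+\alpha)^2\ge2\alpha^2$ for every $v$, each of these steps has $\mathbb E(\hat y_t-\alpha\zeta_j)^2\ge\alpha^2/2$. Each phase thus contributes at least $1/32$.

The real and idealized games coincide until a model query lands in a selected ball of a later layer. In the idealized game, the view so far is independent of the later layers. A query point lies in at most one candidate ball, and that ball is selected with probability $1/A'$. The games therefore differ with probability at most $2^{d/4}/A'$.

Since $A'\ge2^{(d-1)/2}/(4T)$ and $d\ge12\log_2T$, the expected regret in the real game is at least

$$\frac{m-1}{32}-\frac{4T\,2^{d/4}}{A'}\ge\frac{m-1}{32}-\frac{23}{T}.$$

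This is at least $c_kT^{1/(k+1)}$ for $T\ge T_k$. Some realization of the model and the labels attains this average. ∎

## Appendix D. Proof of Theorem 4

The learner approximates exponential weights with a tilted prior. Assume that $T$ exceeds a suitable absolute constant, since otherwise the regret bound is trivial.

Let $\mathcal N$ be the grid in $\Theta$ with spacing $1/\lceil(Td\beta)^{10}\rceil$. Let $\rho$ be the largest power of two not exceeding $1/(2d^2\beta)$. Put

$$g=8\ln(T|\mathcal N|)+1,\qquad\Lambda=\frac g{d\rho^2},\qquad\Lambda'=40d^4\Lambda=\mathcal O\big(d^8\beta^2\ln(Td\beta)\big).$$

Draw one pair $(\sigma,o)$. Let $\Phi_t$ be the function (5) with $F=\sum_{u<t}(f_u-y_u)^2$.

Consider the average of $f_t(\theta)$ over $\theta\in\mathcal N$ with weights proportional to $e^{-\Phi_t(\theta)/8}$. The squared loss has $\mu/G^2=1/8$. By the bound quoted in Appendix B, this predictor has regret at most $8\ln|\mathcal N|+2d\Lambda'$ against $\mathcal N$. Passing from $\mathcal N$ to $\Theta$ costs $\mathcal O(1)$. It therefore suffices to compute each of its predictions within $\mathcal O(1/T)$.

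At step $t$, run Algorithm 1 on $F$. The function $\Phi_t$ is $(4Td\beta+2d\Lambda')$-Lipschitz, so $\min_{\mathcal N}\Phi_t\le\min_\Theta\Phi_t+1$. By Lemma 2(a), the grid points outside the listed cells carry at most a fraction $|\mathcal N|e^{-(g-1)/8}=1/T$ of the weight. Discard them.

On each listed cell, replace $f_1,\dots,f_t$ by their Taylor polynomials of degree $k-1$ at $\bar c$, where $k=\lceil2\ln T/\ln(2d)\rceil$. The error is at most $(d\beta\rho)^k\le T^{-2}$. The weights then change by factors $1+\mathcal O(1/T)$. Their weighted average, clipped to $[-1,1]$, has the required accuracy.

Each Taylor polynomial needs at most $(d+1)^{k-1}\le T^2$ model queries. The objective $F$ does not depend on $(\sigma,o)$. By Lemma 2(b), each stage keeps at most $e^2$ boxes in expectation, so the expected number of oracle calls and model queries is polynomial. The sum over the remaining grid points needs no further queries. ∎
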